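# A Determinant Formula for the Distance Between Shuffled and Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw one sample from each of $n$ distributions and shuffle the results. How far is this *permutation mixture* from $n$ iid samples of the average distribution? Existing general bounds are either one-sided or concern a supremum over $n$. We determine both the KL divergence and $\log(1+\chi^2)$, up to universal constant factors, for every $n$ and every choice of distributions. Both equal $-\frac12\log\big(n\det(I-A^2+\operatorname{diag}A^2)\big)+O(\operatorname{tr}A^2)$, where $A$ is the overlap matrix of the distributions. The lower bound adapts an idea from channel simulation, replacing each sample in the shuffled pool by an index drawn from a posterior. The upper bound is a new inequality for permanents. We obtain a necessary and sufficient condition for iid guarantees to transfer to pooled heterogeneous data. We also close the three gaps that Liang and Han left open for Gaussian families.

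## 1 Introduction

In a permutation mixture, each of $n\ge2$ *sources* $P_1,\dots,P_n$ contributes one independent sample, and the samples are listed in the order given by a hidden uniform permutation $\Pi$. The law of the resulting pool $(X_1,\dots,X_n)$ and its *mean-field approximation* are
$$\mathbb P=\mathbb E_\Pi\bigotimes_{i=1}^nP_{\Pi(i)},\qquad \mathbb Q=\bar P^{\otimes n},\qquad \bar P=\frac1n\sum_{j=1}^nP_j .$$
The distance between them is the price of treating pooled heterogeneous data as iid. It decides which guarantees for order-invariant learning algorithms survive heterogeneity. It also enters the analysis of empirical Bayes methods and competitive distribution estimation (Han et al., 2025; Liang and Han, 2026).

Han and Niles-Weed (2024) discovered that this distance often stays bounded as $n$ grows, and their upper bounds have since been refined. Lower bounds are less developed. The general one, due to Liang and Han (2026), concerns the supremum of $\chi^2$ over all $n$, and its authors note that they have no counterpart at finite $n$. Moreover, rare events can make $\chi^2$ large, so such a bound does not show that $\mathbb P$ and $\mathbb Q$ can be told apart. Our first aim is to determine the distance for each individual instance.

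We start from the *permuted scheme* of Rowan, Phan and Khisti (2026), whose shared randomness is exactly a draw from $\mathbb P$. Their scheme turns a continuous simulation problem into one about an $n$-ary index drawn from a posterior, with Bayes' rule keeping the relevant marginal exact. We use this step in the reverse direction, passing from each sample to a posterior index for its source. Distinguishing $\mathbb P$ from $\mathbb Q$ then becomes a small-ball problem for uniform multinomial counts.

Our second aim concerns the worst case over a family of sources. Liang and Han leave gaps for Gaussian scale families, for Gaussian location families in the plane, and for those in higher dimensions. The paper makes three contributions.

1. We give one determinant formula for $\mathrm{KL}(\mathbb P\|\mathbb Q)$ and $\log(1+\chi^2(\mathbb P\|\mathbb Q))$, with no assumptions on the sources. It determines both up to universal constant factors (Theorems 1 and 2).
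2. We characterize when $\mathbb P$ is asymptotically indistinguishable from, contiguous to, or singular to $\mathbb Q$. In particular, the second moment method for contiguity never loses anything in this problem (Corollary 1).
3. We close all three Gaussian gaps, at every sample size (Theorem 3).

All logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines. We write $\mathrm{KL}=\mathrm{KL}(\mathbb P\|\mathbb Q)$ and $D_2=\log(1+\chi^2(\mathbb P\|\mathbb Q))$, so that $\mathrm{KL}\le D_2$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/n$. For a symmetric matrix $B$ and a subspace $U$, $B_U$ is the compression of $B$ to $U$.

## 2 Background and Related Work

**Permutation Mixtures.** For point masses, the problem compares sampling with and without replacement (Diaconis and Freedman, 1980). Tang and Polyanskiy (2023) treated finite families of discrete sources. The general theory is phrased in terms of the *overlap matrix*
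$$A=\int s\,s^\top d\nu,\qquad \nu=\sum_jP_j,\qquad s_j=\frac{dP_j}{d\nu}.$$
This matrix is doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge0$. Han and Niles-Weed (2024) proved
$$1+\chi^2(\mathbb P\|\mathbb Q)=\frac{n^n}{n!}\operatorname{perm}A\tag{1}$$
and used complex Gaussians to bound this by $\prod_{\ell\ge2}(1-\lambda_\ell)^{-1}$. They later unified and improved their spectral bounds (Han and Niles-Weed, 2026), and we claim no novelty for upper bounds when $\lambda_2$ is bounded away from one. Liang and Han (2026) proved that the supremum of (1) over a family and over all $n$ is at least $\prod_{\ell\ge2}(1-\lambda_\ell^2)^{-1/2}$ for each instance in the family. They also obtained upper bounds through higher-order Cheeger inequalities, and matching finite-$n$ rates for one-dimensional Gaussian location and Poisson families.

**Permanents and Latent Matchings.** McCullagh (2014) gave an asymptotic determinantal approximation for permanents of doubly stochastic matrices close to uniform. Anari et al. (2021) analyzed the Bethe and Sinkhorn approximations under low nonnegative rank. Spectral products and quadratic test statistics also appear in the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). Our formula allows arbitrary sparsity and eigenvalues arbitrarily close to one.

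**Analytic Tools.** Combining Fourier inversion with the geometric Brascamp–Lieb inequality goes back to Ball (1989), and Rudelson and Vershynin (2015) used it for small-ball probabilities. Our planar argument counts level sets by their curvature, an idea found in Bourgain et al. (2013).

## 3 The Divergence of a Single Instance

A first guess, suggested by the Gaussian limit, is that $D_2$ is comparable to $-\frac12\sum_{\ell\ge2}\log(1-\lambda_\ell^2)$. However, no function of $n$ and the spectrum can work. Appendix A gives two instances with the same spectrum, one with $D_2\le1$ and the other with $D_2=\frac12\log n+O(1)$.

The missing information is the diagonal of $A^2$. Let $\Delta$ be the diagonal matrix with entries $(A^2)_{jj}$, and define
$$M=I-A^2+\Delta,\qquad \Lambda=-\tfrac12\log(n\det M),\qquad \tau=\operatorname{tr}A^2,\qquad \sigma=\tau-1=\sum_{\ell\ge2}\lambda_\ell^2 .$$

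**Theorem 1.** *For every $n\ge2$ and all $P_1,\dots,P_n$,*
$$\Lambda-C\tau\le\mathrm{KL}\le D_2\le\Lambda+C\tau .$$

When $\Lambda\gg\tau$, this identifies both divergences including the leading constant. The next result covers every regime. Put
$$\Phi=\sigma+\max\{\Lambda,0\}.$$

**Theorem 2.** *For every $n\ge2$ and all $P_1,\dots,P_n$,*
$$c\,\Phi\le\mathrm{KL}\le D_2\le C\,\Phi .$$

Both theorems follow from the three propositions below. All proofs are in Appendix B.

### 3.1 Lower Bounds from Posterior Indices

The vector $s(x)$ is the posterior distribution of the source of a single sample $x$. We process the pool as follows.

1. For each $i$, independently draw an index $K_i\sim s(X_i)$.
2. Discard the samples and keep the counts $N_j=\#\{i:K_i=j\}$.
3. Measure the deviation of $N$ from $\mathbf 1$ along the leading eigenvectors of $A$.

Under $\mathbb Q$, the indices are exactly iid uniform on $[n]$, because $\int s_j\,d\bar P=1/n$. Under $\mathbb P$, the sample from source $j$ yields an index distributed as row $j$ of $A$, independently across sources. Hence
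$$\mathbb E_{\mathbb P}N=\mathbf 1,\qquad \operatorname{Cov}_{\mathbb P}(N)=I-A^2.\tag{2}$$
The counts are therefore unusually balanced under $\mathbb P$ in directions where $\lambda_\ell$ is near one. Their integrality limits how much evidence this balance provides, and $\Delta$ accounts for that limit.

**Proposition 1.** *There is a matrix $B\succeq0$ such that $q=(N-\mathbf 1)^\top B(N-\mathbf 1)$ satisfies*
$$\mathbb E_{\mathbb P}\,q\le C\tau,\qquad \mathbb E_{\mathbb Q}\,e^{-q/2}\le e^{-\Lambda+C\tau}.$$

To detect the combined effect of many small eigenvalues, we use the centered expected number of index collisions given the pool,
$$T=\sum_{i<i'}\Big(\langle s(X_i),s(X_{i'})\rangle-\frac1n\Big).$$

**Proposition 2.** *We have $\mathrm{KL}\ge\sigma/8$. Moreover, $\mathbb E_{\mathbb Q}T=0$, $\mathbb E_{\mathbb P}T=-\sigma/2$, and the variance of $T$ is at most $\sigma$ under both laws.*

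### 3.2 Bounding the Permanent

Call a real symmetric matrix *admissible* if $0\preceq A\preceq I$ and $A\mathbf 1=\mathbf 1$. Its entries may be negative. We define $\Delta,M,\Lambda,\tau,\sigma$ for it as above.

**Proposition 3.** *Every admissible $A$ satisfies* $\operatorname{perm}A\le e^{-n+C\tau}(\det M)^{-1/2}$.

The permanent is a complex Gaussian moment, so each eigenvalue contributes two real dimensions. Treating both alike gives the determinant the exponent $-1$. We show that the moduli of the coordinates are confined near one, which controls half of the dimensions and gives the exponent $-1/2$.

### 3.3 Several Samples per Source

Suppose each source contributes $m$ samples, as in the multi-sample scheme of Rowan et al. The overlap matrix becomes $A\otimes J_m$, where $J_m$ is the $m\times m$ averaging matrix, and $\tau$ is unchanged. The new $M$ has determinant $\det(I-A^2+\Delta/m)\prod_j(1+\Delta_{jj}/m)^{m-1}$, and the product lies in $[1,e^\tau]$. By Theorem 1, both divergences equal
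$$-\tfrac12\log\big(nm\det(I-A^2+\Delta/m)\big)+O(\tau),$$
uniformly in $m$.

## 4 Applications

### 4.1 Testing and Transfer of iid Guarantees

**Corollary 1.** *For any sequence of instances:*

1. $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$ *if and only if* $\Phi\to0$.
2. $\mathbb P$ *is contiguous to* $\mathbb Q$ *if and only if* $\Phi$ *is bounded, or equivalently* $\chi^2(\mathbb P\|\mathbb Q)$ *is bounded.*
3. $\mathrm{TV}(\mathbb P,\mathbb Q)\to1$ *if and only if* $\Phi\to\infty$.

On symmetric events, $\mathbb P$ agrees with $\bigotimes_jP_j$. So if $\Phi$ is bounded, every order-invariant procedure that succeeds with probability tending to one on iid data from $\bar P$ also does so with one sample per source. If $\Phi$ is unbounded, this transfer fails for some symmetric event.

Theorem 2 also determines the error of the mean-field formula for mutual information, since $nI(\Pi(1);X_1)-I(\Pi;X_1,\dots,X_n)=\mathrm{KL}$. Han and Niles-Weed (2024) bounded this error from above.

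### 4.2 Gaussian Families

For a family $\mathcal P$, let $\mathcal D_n(\mathcal P)$ be the supremum of $D_2$ over $P_1,\dots,P_n\in\mathcal P$.

**Theorem 3.** *For all $\mu\ge1$ and $n\ge2$, $\mathcal D_n$ has the order shown in the last column. The same holds with $\mathrm{KL}$ in place of $D_2$.*

| Family | $\sup_n\mathcal D_n$ in Liang and Han (2026, Corollary 1.6) | $\mathcal D_n$ |
|---|---|---|
| $\mathcal N(0,e^{2\theta})$, $\lvert\theta\rvert\le\mu$ | $\Omega(\mu)$ and $O(\mu\log\mu)$ | $\Theta(\min\{n,\mu\})$ |
| $\mathcal N(\theta,I_2)$, $\lVert\theta\rVert\le\mu$ | $\Omega(\mu^2)$ and $O(\mu^2\log\mu)$ | $\Theta(\min\{n,\mu^2\})$ |
| $\mathcal N(\theta,I_d)$, $\lVert\theta\rVert\le\mu$, $d\ge3$ | $\Omega_d(\mu^d)$ and $O_d(\mu^d\log\log\mu)$ | $\Theta_d(\min\{n,\mu^d\})$ |

In the first two rows, bounding each eigenvalue separately produces a harmonic sum. We bound their product directly with a spanning tree. In the plane, the cost of the tree is controlled by the curvature of the level sets of the mixture density.

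## 5 Conclusion

We have determined the KL and Rényi-2 divergences between any permutation mixture and its iid approximation, up to universal constants. This yields an exact criterion for contiguity and settles the remaining Gaussian cases of Liang and Han. The constants have not been optimized. We have also not determined the rate at which $1-\mathrm{TV}(\mathbb P,\mathbb Q)$ decays as $\Phi$ grows.

## Appendix A. Disjoint Blocks Example

Suppose there are $r$ mutually singular distributions, the $a$-th repeated $n_a$ times. Then $A$ is block diagonal with averaging blocks. It has $r$ eigenvalues equal to one and the rest zero, whatever the block sizes, so $\tau=r$. By (1) and Stirling's formula,
$$D_2=\log\Big(\frac{n^n}{n!}\prod_a\frac{n_a!}{n_a^{n_a}}\Big)=\frac12\log\frac{\prod_an_a}{n}+O(r).$$
Sizes $(1,n-1)$ give $D_2=(n-1)\log\frac n{n-1}\le1$. Sizes $(n/2,n/2)$ give $D_2=\frac12\log n+O(1)$.

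The $a$-th block of $M$ has determinant $n_a^{-1}(1+1/n_a)^{n_a-1}$, so $\Lambda$ recovers both answers. When $r=n$, we have $D_2-\Lambda=\tau-O(1)$. Thus the error in Theorem 1 cannot be replaced by $o(\tau)$.

## Appendix B. Proofs of the Results

### B.1 Preliminaries

We use the variational bound $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$, the estimate $\sqrt n\le n!e^n/n^n\le e\sqrt n$, and three standard facts.

**Brascamp–Lieb inequality** (Ball, 1989). Let $V\subseteq\mathbb R^n$ be a subspace whose orthogonal projector has diagonal entries $c_j$. For measurable $f_j\ge0$,
$$\int_V\prod_jf_j(v_j)^{c_j}\,dv\le\prod_j\Big(c_j^{-1/2}\int_{\mathbb R}f_j\Big)^{c_j}.\tag{3}$$
Indices with $c_j=0$ are omitted from such products.

**Maurey–Pisier inequality** (Pisier, 1986). If $Z$ is a centered real Gaussian vector with covariance $\Sigma$, and $F$ is smooth with polynomially bounded gradient, then
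$$\mathbb E\,e^{F(Z)-\mathbb EF(Z)}\le\mathbb E\exp\Big(\frac{\pi^2}8\|\Sigma\|\,|\nabla F(Z)|^2\Big).\tag{4}$$

**Wick's formula.** If $W$ is a circular complex Gaussian vector with $\mathbb EWW^*=A$, then $\operatorname{perm}A=\mathbb E\prod_j|W_j|^2$.

Let $A$ be admissible. Since $J\preceq A^2\preceq I$, we have $1/n\le\Delta_{jj}\le1$. Thus $M\succeq I-A^2+I/n$, which gives
$$\Lambda\le-\frac12\sum_{\ell\ge2}\log(1-\lambda_\ell^2).\tag{5}$$

Let $\varepsilon\in(0,1/96]$ be the universal constant fixed in the proof of Lemma 3. Let $V$ be the span of the eigenvectors of $A$ with eigenvalue above $\varepsilon$. Write $k=\dim V$, and let $c_j$ be as in (3). Then
$$\sum_jc_j=k,\qquad 1\le k\le\tau/\varepsilon^2,\qquad \Delta_{jj}\ge\varepsilon^2c_j .$$
In particular, factors $C^k$ can be absorbed into $e^{C\tau}$.

**Lemma 1.** $|\log\det M-\log\det M_V|\le C\tau$.

*Proof.* Since $M\preceq I+\Delta$, Fischer's inequality gives $\det M\le\det M_V\det M_{V^\perp}\le e^\tau\det M_V$.

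For the other direction, $I-A^2$ is block diagonal with respect to $V\oplus V^\perp$. Apply $(a+b)^2\ge a^2/4-b^2/3$ to each coordinate of the quadratic form of $\Delta$. This gives
$$M\succeq\tfrac14M_V\oplus(I-H),\qquad H=(A^2+\Delta/3)_{V^\perp}.$$
Here $0\preceq H\preceq I/2$ and $\operatorname{tr}H\le4\tau/3$. Hence $\det M\ge4^{-k}e^{-8\tau/3}\det M_V$. ∎

### B.2 Proof of Proposition 1

Let $B$ equal $M_V^{-1}$ on $V$ and zero on $V^\perp$. By (2),
$$\mathbb E_{\mathbb P}q=\operatorname{tr}\big(M_V^{-1}(I-A^2)_V\big)\le k\le C\tau .$$

Under $\mathbb Q$, $N$ is distributed as a vector $N'$ of iid $\operatorname{Poisson}(1)$ variables conditioned on having sum $n$. This event has probability at least $1/(e\sqrt n)$. Let $g\sim\mathcal N(0,B)$ be independent of $N'$. Then
$$\mathbb E_{\mathbb Q}e^{-q/2}\le e\sqrt n\;\mathbb E\,e^{\mathrm i\langle g,N'-\mathbf 1\rangle}\le e\sqrt n\;\mathbb E\exp\Big(-\sum_j(1-\cos g_j)\Big).$$
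The density of $g$ on $V$ is at most $(\det M_V)^{1/2}\exp(-\frac{\varepsilon^2}2\sum_jc_jg_j^2)$. By (3), the last expectation is therefore at most
$$(\det M_V)^{1/2}\prod_j\Big(c_j^{-1/2}\int_{\mathbb R}e^{-\varepsilon^2t^2/2-(1-\cos t)/c_j}\,dt\Big)^{c_j}.$$

For $m\in\mathbb Z$ and $|t-2\pi m|\le\pi$, we have $1-\cos t\ge2(t-2\pi m)^2/\pi^2$. The maxima of $e^{-\varepsilon^2t^2/2}$ over these intervals have a bounded sum, so each integral is at most $C\sqrt{c_j}$. Thus $\mathbb E_{\mathbb Q}e^{-q/2}\le C^k\sqrt{n\det M_V}$, and Lemma 1 completes the proof. ∎

### B.3 Proof of Proposition 2

Let $\bar s=s-\mathbf 1/n$ and $\bar A=A-J$, and let $a_j=\mathbb E_{P_j}\bar s$ be column $j$ of $\bar A$. Then $T=\sum_{i<i'}\langle\bar s(X_i),\bar s(X_{i'})\rangle$, and
$$\sum_ja_j=0,\qquad \operatorname{tr}\bar A^2=\sigma,\qquad \mathbb E_{\bar P}\bar s=0,\qquad \mathbb E_{\bar P}\bar s\bar s^\top=\bar A/n .$$
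For $i\ne i'$, averaging over the latent permutation gives
$$\mathbb E_{\mathbb P}\,\bar s(X_i)\bar s(X_{i'})^\top=\frac1{n(n-1)}\sum_{j\ne j'}a_ja_{j'}^\top=-\frac{\bar A^2}{n(n-1)}.\tag{6}$$
These identities give the two means, and $\operatorname{Var}_{\mathbb Q}T=\binom n2\sigma/n^2\le\sigma$.

Since $T$ is symmetric, we may compute its variance under $\mathbb P$ using independent $X_j\sim P_j$. Put $\xi_j=\bar s(X_j)-a_j$. Then
$$T-\mathbb E_{\mathbb P}T=-\sum_j\langle\xi_j,a_j\rangle+\sum_{j<j'}\langle\xi_j,\xi_{j'}\rangle,$$
and all terms are uncorrelated. The covariances of the $\xi_j$ sum to $A-A^2\preceq I/4$. So the variance is at most $\sigma/4+\frac12\operatorname{tr}\big((A-A^2)^2\big)\le\sigma$.

For the KL bound, let $S_i=\sum_{i'<i}\bar s(X_{i'})$ and $h_i(x)=\langle S_i,\bar s(x)\rangle$. Since $\langle\bar s(x),\bar s(y)\rangle\ge-1/n$, we have $h_i\ge-1$. Hence $e^{-h_i/2}\le1-h_i/2+h_i^2/4$, and
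$$\log\int e^{-h_i/2}d\bar P\le\frac{S_i^\top\bar AS_i}{4n}.$$
By (6), $\mathbb E_{\mathbb P}S_iS_i^\top\preceq(i-1)\bar A/n$. Apply the chain rule for KL, and then the variational bound with $-h_i/2$ to each conditional law. This gives
$$\mathrm{KL}\ge-\frac12\mathbb E_{\mathbb P}T-\sum_{i=1}^n\frac{(i-1)\sigma}{4n^2}\ge\frac\sigma4-\frac\sigma8 .\qquad∎$$

### B.4 Proof of Proposition 3

For $u\ge0$ and $z\in\mathbb C$, define
$$\varphi(u)=u-1-\log u,\qquad \psi(z)=\frac{|z|^4}{1+|z|^2},\qquad \gamma(z)=\frac{2\operatorname{Re}(z^3)}{3(1+|z|^2)},$$
with $\varphi(0)=\infty$. We begin with a scalar estimate.

**Lemma 2.** *There is a universal $C_0$ such that, for all $\delta\ge-1$ and $z\in\mathbb C$,*
$$|z|^2-\varphi(|1+\delta+z|^2)\le-\frac{\delta^2}4-4\delta\operatorname{Re}z-\operatorname{Re}(z^2)+\gamma(z)+C_0\psi(z).$$

*Proof.* Call the left side $G$, and let $\rho=G+4\delta\operatorname{Re}z+\operatorname{Re}(z^2)-\gamma(z)$. We must show that $\rho\le-\delta^2/4+C_0\psi(z)$.

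First suppose $|\delta|,|z|\le1/10$, and put $\zeta=\delta+z$. We have
$$G=2\operatorname{Re}\big(\log(1+\zeta)-\zeta\big)-\delta^2-2\delta\operatorname{Re}z .$$
By the Taylor series, the first term is at most $-\operatorname{Re}(\zeta^2)+\frac23\operatorname{Re}(\zeta^3)+|\zeta|^4$. Expand, using $|\zeta|^4\le8\delta^4+8|z|^4$ and $|\frac23\operatorname{Re}(z^3)-\gamma(z)|\le|z|^4$. Since $2|\delta||z|^2\le\delta^2/2+2|z|^4$, we obtain
$$\rho\le-2\delta^2+\tfrac23|\delta|^3+2\delta^2|z|+2|\delta||z|^2+8\delta^4+9|z|^4\le-\delta^2+11|z|^4 .$$
This suffices, because $|z|^4\le2\psi(z)$ here.

Now suppose $\max\{|\delta|,|z|\}>1/10$. Since $\varphi(u)\ge(\sqrt u-1)^2$, the triangle inequality gives $G\le2|z|^2-\delta^2/2$. Also $4|\delta||z|\le\delta^2/8+32|z|^2$ and $|\gamma(z)|\le|z|^2/3$. Therefore
$$\rho\le-\tfrac38\delta^2+36|z|^2 .$$
If $|z|\le|\delta|/17$, this is at most $-\delta^2/4$. Otherwise $|z|>1/170$, so $|z|^2\le C\psi(z)$. ∎

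Let $W$ be as in Wick's formula. Write $W=w+Z$, where $w$ and $Z$ are its projections onto the complexifications of $V$ and $V^\perp$. They are independent. The next lemma integrates out $Z$.

**Lemma 3.** *For every fixed $w\in V+\mathrm iV$,*
$$\mathbb E_Z\prod_j|w_j+Z_j|^2\le\exp\Big(C\tau-n+|w|^2-\frac18\sum_j(|w_j|-1)^2\Big).$$

*Proof.* Let $\eta=\gamma+C_0\psi$. As functions on $\mathbb R^2$, $\gamma$ and $\psi$ satisfy $|\nabla\gamma|\le C\min\{|z|^2,1\}$ and $|\nabla\psi|\le C\min\{|z|^3,|z|\}$. Hence
$$|\nabla\eta|^2+|\nabla\psi|^2\le C_1\psi$$
for a universal $C_1$. We fix $\varepsilon=\min\{1/96,\,1/(9C_1)\}$.

Write $w_j=(1+\delta_j)e^{\mathrm i\alpha_j}$ with $\delta_j\ge-1$, and set $Z'_j=e^{-\mathrm i\alpha_j}Z_j$. Then $Z'$ is circular Gaussian, and its covariance $A'$ satisfies $\|A'\|\le\varepsilon$ and $\operatorname{tr}A'^2\le\tau$. As a real vector, $Z'$ has covariance of norm at most $\varepsilon/2$.

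Since $|W|^2=|w|^2+|Z|^2$,
$$\prod_j|W_j|^2=\exp\Big(|w|^2-n+\sum_j\big[|Z'_j|^2-\varphi(|1+\delta_j+Z'_j|^2)\big]\Big).$$
By Lemma 2, the sum is at most $-|\delta|^2/4+F_1+F_2+F_3$, where
$$F_1=-4\sum_j\delta_j\operatorname{Re}Z_j',\qquad F_2=-\operatorname{Re}\sum_j(Z_j')^2,\qquad F_3=\sum_j\eta(Z_j').$$
We bound $\mathbb Ee^{3F_i}$ for each $i$.

The variable $F_1$ is a centered Gaussian of variance at most $8\varepsilon|\delta|^2$. Thus $\mathbb Ee^{3F_1}\le e^{36\varepsilon|\delta|^2}\le e^{3|\delta|^2/8}$.

For $F_2$, write $Z'=R\xi$ with $R=A'^{1/2}$ and $\xi$ standard complex Gaussian. The singular values $t_\ell$ of the complex symmetric matrix $R^\top R$ satisfy $t_\ell\le\varepsilon$. By Hölder's inequality for Schatten norms, $\sum_\ell t_\ell^2\le\operatorname{tr}A'^2\le\tau$. The Takagi factorization shows that $F_2$ is distributed as $\frac12\sum_\ell t_\ell(y_\ell^2-x_\ell^2)$, with independent standard normal $x_\ell,y_\ell$. Hence
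$$\mathbb Ee^{3F_2}=\prod_\ell(1-9t_\ell^2)^{-1/2}\le e^{9\tau}.$$

For $F_3$, let $\Psi=\sum_j\psi(Z_j')$. We have $\mathbb E\Psi\le2\sum_j(A'_{jj})^2\le2\tau$. Also $\mathbb Ee^\Psi<\infty$, because $\Psi\le|Z'|^2$ and $\|A'\|<1$. By (4) and Jensen's inequality,
$$\mathbb Ee^\Psi\le e^{2\tau}\,\mathbb Ee^{\varepsilon C_1\Psi}\le e^{2\tau}(\mathbb Ee^\Psi)^{1/2},$$
so $\mathbb Ee^\Psi\le e^{4\tau}$. Since $\gamma$ is odd, $\mathbb EF_3=C_0\mathbb E\Psi$. A second application of (4) gives
$$\mathbb Ee^{3F_3}\le e^{6C_0\tau}\,\mathbb Ee^{9\varepsilon C_1\Psi}\le e^{C\tau}.$$

Hölder's inequality now yields $\mathbb Ee^{F_1+F_2+F_3}\le e^{C\tau+|\delta|^2/8}$, which proves the lemma. ∎

It remains to integrate over $w=a+\mathrm ib$, where $a,b\in V$. Its density is $\pi^{-k}(\det A_V)^{-1}e^{-w^*A_V^{-1}w}$. We have $\det A_V\ge\varepsilon^k$ and $A_V^{-1}-I\succeq\frac12(I-A^2)_V$. Lemma 3 therefore gives
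$$\operatorname{perm}A\le e^{-n+C\tau}\iint F(w)\,da\,db,\qquad F(w)=\exp\Big(-\frac12w^*(I-A^2)w-\frac18\sum_j(|w_j|-1)^2\Big).$$

The function $F$ and Lebesgue measure are invariant under $w\mapsto e^{\mathrm i\alpha}w$. For uniform $\alpha$, the mean of $\log|\cos\alpha|$ is $-\log2$. So Jensen's inequality gives, for almost every $w$,
$$\mathbb E_\alpha\prod_j\Big(\frac{|\operatorname{Re}(e^{\mathrm i\alpha}w_j)|}{|w_j|}\Big)^{c_j}\ge2^{-k}.$$
Consequently
$$\iint F\,da\,db\le2^k\iint F\prod_j\Big(\frac{|a_j|}{|w_j|}\Big)^{c_j}da\,db .$$

Split the penalty $\frac18(|w_j|-1)^2$ into two equal halves. To one half apply $(|w_j|-1)^2\ge\Delta_{jj}(b_j^2/2-1)$, which follows from $(r-1)^2\ge r^2/2-1$ and $0\le\Delta_{jj}\le1$. The last integrand is then at most
$$e^{\tau/16}\,e^{-b^\top Mb/32}\prod_jf_j(a_j)^{c_j},\qquad f_j(t)=\frac{|t|}{\sqrt{t^2+b_j^2}}\exp\Bigg(-\frac{\big(\sqrt{t^2+b_j^2}-1\big)^2}{16c_j}\Bigg).$$

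The substitution $r=\sqrt{t^2+b_j^2}$ gives $\int f_j\le8\sqrt{\pi c_j}$, uniformly in $b$. By (3), the integral over $a$ contributes at most $(8\sqrt\pi)^k$. The integral over $b$ equals $(32\pi)^{k/2}(\det M_V)^{-1/2}$. Lemma 1 completes the proof. ∎

### B.5 Proof of Theorems 1 and 2

Data processing, the variational bound with $-q/2$, and Proposition 1 give $\mathrm{KL}\ge\Lambda-C\tau$. Identity (1), Proposition 3 and $n^n/n!\le e^n/\sqrt n$ give $D_2\le\Lambda+C\tau$. This proves Theorem 1.

For Theorem 2, first suppose $\sigma\ge1/4$, so that $\tau\le5\sigma$. Then $D_2\le C\Phi$. By Proposition 2, $\sigma\le8\,\mathrm{KL}$, and hence also $\Lambda\le\mathrm{KL}+C\sigma\le C\,\mathrm{KL}$.

Now suppose $\sigma<1/4$. By (5), $\Lambda\le\sigma$, so $\Phi\le2\sigma\le16\,\mathrm{KL}$. It remains to show that $\chi^2\le C\sigma$. This is immediate from (1) if $\sigma=0$. Otherwise we expand around $J$, as Han and Niles-Weed (2024) do. Put
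$$A_t=J+t\bar A,\qquad h(t)=\frac{n^n}{n!}\operatorname{perm}A_t .$$
We have $\operatorname{perm}A_t=\langle v,A_t^{\otimes n}v\rangle$ for $v=(n!)^{-1/2}\sum_\pi e_{\pi(1)}\otimes\dots\otimes e_{\pi(n)}$. Since $J,\bar A\succeq0$, the polynomial $h$ has nonnegative coefficients. Moreover $h(0)=1$, and $h'(0)=0$ because the entries of $\bar A$ sum to zero.

At $t=1/(2\sqrt\sigma)\ge1$, the matrix $A_t$ is admissible and $\operatorname{tr}A_t^2=5/4$. Proposition 3 and (5) give $h(t)\le C$. Therefore $\chi^2=h(1)-1\le t^{-2}h(t)\le C\sigma$. ∎

### B.6 Proof of Corollary 1

If $\Phi\to0$, then $\mathrm{TV}\to0$ by Theorem 2 and Pinsker's inequality. Conversely, Proposition 2 and Cauchy–Schwarz give
$$\frac{\sigma^2}4\le2\,\mathrm{TV}\cdot(\mathbb E_{\mathbb P}T^2+\mathbb E_{\mathbb Q}T^2)\le2\,\mathrm{TV}\cdot\Big(2\sigma+\frac{\sigma^2}4\Big).$$
So $\mathrm{TV}\to0$ forces $\sigma\to0$, and then $\Phi\to0$ by (5).

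If $\Phi$ is bounded along a subsequence, so is $\chi^2$. The inequality $\mathbb P(E)^2\le(1+\chi^2)\mathbb Q(E)$ gives contiguity along that subsequence and excludes $\mathrm{TV}\to1$.

Suppose $\Phi\to\infty$. By passing to subsequences, it suffices to treat two cases.

- If $\sigma\to\infty$, threshold $T$ at $-\sigma/4$. By Chebyshev's inequality, each error probability is at most $16/\sigma$.
- If $\sigma$ is bounded, then $\Lambda\to\infty$. Proposition 1 gives $\mathbb P(q>\Lambda)\le C\tau/\Lambda$ and $\mathbb Q(q\le\Lambda)\le e^{-\Lambda/2+C\tau}$.

In both cases $\mathrm{TV}\to1$. Applied to a subsequence, this also excludes contiguity whenever $\Phi$ is unbounded. ∎

### B.7 Proof of Theorem 3

For the scale family, pass to the sufficient statistic $\log|X|$. This gives a location family in dimension $d=1$ with $p(x)=\sqrt{2/\pi}\exp(x-e^{2x}/2)$. So in every case the sources have densities $p_j(x)=p(x-\theta_j)$, with $|\theta_j|\le\mu$ and $0<p\le1$. Write $m=\sum_jp_j$. Constants in this subsection may depend on $d$. By Theorem 2, it is enough to treat $D_2$.

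**Lower Bounds.** The parameter ball contains at least $c\mu^d$ points that are separated enough for nearest-point decoding to succeed with probability at least $0.9$ from each. Use $r$ of them, where $r$ is the smaller of their number and $n$. Repeat each at most $\lceil n/r\rceil\le2n/r$ times.

Let $m_a$ be the part of $m$ coming from point $a$. By Cauchy–Schwarz,
$$\operatorname{tr}A\ge\frac r{2n}\int\frac{\sum_am_a^2}m\ge\frac r{2n^2}\Big(\int\max_am_a\Big)^2\ge0.4r .$$
Since $\operatorname{rank}A\le r$, we get $\tau\ge0.16r$. For $r\ge13$, Proposition 2 then gives $D_2\ge cr$.

If $r<13$, then $\min\{n,\mu^d\}\le C$. In this case, split the sources as evenly as possible between two fixed parameters at distance one. Then $\lambda_2\ge c$, and Proposition 2 gives $D_2\ge c$.

**Reduction of the Upper Bounds.** By (1), $D_2\le\log(n^n/n!)\le n$. Also
$$\tau\le\operatorname{tr}A\le\int\sup_{|\theta|\le\mu}p(x-\theta)\,dx\le C\mu^d .$$
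Let $U\subseteq\mathbf 1^\perp$ be spanned by the eigenvectors with eigenvalue above $1/2$, so that $\dim U\le C\mu^d$. By Theorem 1 and (5), it suffices to prove
$$-\log\det(I-A)_U\le C\mu^d.\tag{7}$$
We use the identity
$$u^\top(I-A)u=\int v_x(u)\,dx,\qquad v_x(u)=\min_{g\in\mathbb R}\sum_jp_j(x)(u_j-g)^2.\tag{8}$$

**Dimension at Least Three.** For each integer $r\ge1$, partition the parameter ball into at most $r$ parts of diameter at most $\rho_r=C\mu r^{-1/d}$. If $\theta_0$ and $\theta_j$ lie in the same part, then $|x-\theta_j|^2\le2|x-\theta_0|^2+2\rho_r^2$. Hence $\int\min_jp_j\ge2^{-d/2}e^{-\rho_r^2}$, where the minimum is over any one part.

If $u$ sums to zero on every part, (8) gives $u^\top(I-A)u\ge ce^{-\rho_r^2}|u|^2$. By Courant–Fischer, $1-\lambda_{r+1}\ge ce^{-\rho_r^2}$. Summing $C+\rho_r^2$ over $r\le\dim U$ proves (7) for $d\ge3$.

**A Spanning Tree Bound.** Now let $d\le2$. For $\xi\in[0,1)^d$, define the grid $Y=\xi+\{-h,\dots,h\}^d$, where $h=\lceil\mu\rceil+1$. Its convex hull contains the parameter ball. Join two grid points if their sup-norm distance is one, and give the edge $e=yy'$ the weight
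$$w_e=\sum_j\min\{p_j(y),p_j(y')\}.$$
Define
$$\Gamma_\xi=\min_{\mathcal T}\Big(\sum_{y\in Y}\log m(y)-\sum_{e\in\mathcal T}\log w_e\Big)-\log n,$$
where $\mathcal T$ ranges over spanning trees of this graph.

**Lemma 4.** $-\log\det(I-A)_U\le C\mu^d+\sup_\xi\Gamma_\xi$.

*Proof.* Let $E^\xi$ be the matrix of the quadratic form $\sum_{y\in Y}v_y$. By (8), its average over uniform $\xi$ is at most $I-A$. By concavity of $\log\det$, it suffices to show $-\log\det E^\xi_U\le C\mu^d+\Gamma_\xi$ for each $\xi$.

Fix an optimal tree $\mathcal T$, and let $y(j)$ be a grid point nearest to $\theta_j$. Define a matrix $R$ by
$$u^\top Ru=\min_{g\in\mathbb R^Y}\Big(\sum_j(u_j-g_{y(j)})^2+\sum_{yy'\in\mathcal T}w_{yy'}(g_y-g_{y'})^2\Big).$$
Clearly $R\mathbf 1=0$, and taking $g=0$ shows $0\preceq R\preceq I$. Next take $g_y$ to be the minimizer defining $v_y(u)$. We have $p_j(y(j))\ge c$ and $w_{yy'}(g_y-g_{y'})^2\le2v_y(u)+2v_{y'}(u)$. Since degrees are at most eight, $R\preceq CE^\xi$.

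Attach each $j\in[n]$ to $y(j)$ as a leaf of $\mathcal T$, with unit weight. Let $L$ be the Laplacian of the resulting tree, so that $R$ is its Schur complement onto $[n]$. The matrix-tree theorem and Hadamard's inequality give
$$\det R_{\mathbf 1^\perp}=\frac{n\prod_{e\in\mathcal T}w_e}{\det L_{YY}}\ge\frac{n\prod_{e\in\mathcal T}w_e}{\prod_{y\in Y}Cm(y)}.$$
Here we used that at most $Cm(y)$ leaves attach to $y$, and that each grid edge at $y$ has weight at most $m(y)$.

Finally, eigenvalue interlacing and $R\preceq I$ give $\det R_U\ge\det R_{\mathbf 1^\perp}$. Since $|Y|$ and $\dim U$ are at most $C\mu^d$, the lemma follows. ∎

**The Scale Family.** Here $p_j(y-1)\ge p_j(y)/e$, so the edge between $y-1$ and $y$ has weight at least $m(y)/e$. Thus $\Gamma_\xi\le|Y|+\log m(\min Y)-\log n\le C\mu$, which proves (7).

**The Plane.** Put $f=\log m$ and $f_e=\min\{f(y),f(y')\}$ for $e=yy'$. Let $\bar\theta(x)=\sum_js_j(x)\theta_j$. The symmetrized KL divergence between $s(y)$ and $s(y')$ is
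$$\kappa_e=\langle y'-y,\ \bar\theta(y')-\bar\theta(y)\rangle\ge0 .$$
The Bretagnolle–Huber inequality, $\sum_j\min\{a_j,b_j\}\ge\frac12e^{-\mathrm{KL}(a\|b)}$, gives $w_e\ge\frac12e^{f_e-\kappa_e}$. Along each horizontal, vertical or diagonal grid line, the $\kappa_e$ telescope to at most $C\mu$. There are at most $C\mu$ such lines, so $\sum_e\kappa_e\le C\mu^2$.

Choose $\mathcal T$ to maximize $\sum_{e\in\mathcal T}f_e$. Let $b(t)$ be the number of components of the subgraph induced on $\{y\in Y:f(y)>t\}$. By Kruskal's algorithm,
$$b(t)=\#\{y:f(y)>t\}-\#\{e\in\mathcal T:f_e>t\}.$$
Let $t_0=\min_Yf$, which lies in $[\log n-C\mu^2,\log n]$. Integrating gives $\sum_yf(y)-\sum_{e\in\mathcal T}f_e=t_0+\int_{t_0}^\infty b$. Hence
$$\Gamma_\xi\le C\mu^2+\int_{t_0}^\infty b(t)\,dt.\tag{9}$$

The Hessian of $f$ is the posterior covariance of $\theta$ minus the identity, so $\nabla^2f\succeq-I$. Let $\beta(t)$ be the number of components of $\{x\in\mathbb R^2:f(x)>t\}$. We claim that
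$$b(t)\le\beta(t+\tfrac14)+\#\{y\in Y:t<f(y)\le t+\tfrac14\}.\tag{10}$$

To see this, suppose two grid points are joined by a path in $\{f>t+\frac14\}$. Projecting onto the convex hull of $Y$ does not increase the distance to any $\theta_j$, so we may assume that the path stays in the hull. Write a point $x$ of the path as the bilinear average of the corners of its grid cell. Convexity of $f+|\cdot-x|^2/2$ gives a corner $y$ with $\|y-x\|_\infty<1$ and $f(y)\ge f(x)-\frac14>t$.

The open sup-norm unit balls about such corners cover the path. Two of these balls meet only if their centers are equal or adjacent, and each contains just one grid point. The endpoints therefore lie in the same grid component at level $t$, which proves (10).

By Sard's theorem, almost every $t$ is a regular value of $f$. For such $t$, each component of the bounded set $\{f>t\}$ has its own outer boundary, a simple closed curve of total signed curvature $2\pi$. At a point with unit tangent $a$, the signed curvature is
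$$-\frac{a^\top\nabla^2f\,a}{|\nabla f|}\le\frac1{|\nabla f|}.$$
The coarea formula now gives
$$2\pi\int_{t_0}^\infty\beta(t)\,dt\le\int_{t_0}^\infty\int_{\{f=t\}}\frac{d\mathcal H^1}{|\nabla f|}\,dt\le\operatorname{Area}\{f>t_0\}\le C\mu^2.$$
The last step uses $f(x)\le\log n-(|x|-\mu)^2/2$ for $|x|\ge\mu$.

The second term of (10) integrates to at most $|Y|/4$. By (9), $\Gamma_\xi\le C\mu^2$ for every $\xi$, and Lemma 4 proves (7). ∎
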